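# Random effects estimation in a fractional diffusion model under a budget of observation time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider independent fractional diffusions whose drifts contain random effects with an unknown density $f$ on $[0,1]$, of Hölder smoothness $\beta$. The statistician has a total observation time $B$ and may stop each path at will. We determine the minimax rates for $f$ and for its distribution function $F$, with and without data-dependent stopping. Stopping improves the pointwise rates by a power of $B$, but does not improve the integrated rate for $f$. In the fractional Vasicek model, $F(x)$ can be estimated at rate $B^{-1/2}$ if and only if $H<1/2$. In the critical case, where a path of length $t$ carries information $\kappa t$, the local minimax error for $F(x)$ is asymptotically
$$\frac{z_*f(x)}{2(\beta+1)}\,\frac{\log B}{\sqrt{\kappa B}},\qquad z_*=1.3069\ldots$$
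It is attained by dropping a path when the z-score of its estimated effect, relative to $x$, reaches $\pm z_*$. For quantiles, the exact constant does not depend on $f$. The lower bound also shows that the logarithm in the complexity of adaptive nested Monte Carlo cannot be removed.

## 1. Introduction

Stochastic differential equations with random effects describe a population whose members follow the same dynamics with individual parameters. Driving them by a fractional Brownian motion (fBm) allows for memory in the noise. The law of the effects is usually estimated in two steps: each effect is estimated from its own path, and the estimates are then smoothed. See Comte et al. [4] for Brownian noise and El Omari et al. [6] for fBm. Chebli, Fathallah and Slaoui [3] combine maximum likelihood with Bernstein polynomials to treat a density on $[0,1]$ up to its endpoints.

These works observe $n$ paths on a common interval $[0,T]$. Long memory makes such a design expensive: in the Vasicek example of [3], the error on an effect has variance proportional to $T^{2H-2}$. Yet a continuously observed path soon shows whether its effect can be near the point of interest. This suggests a question. *If only the total observation time is fixed, when should each path be stopped, and what accuracy is then possible?*

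Minimax rates for mixing densities with given record lengths were recently obtained by Fathallah [7] and by Lee and Kennedy [13], for Poisson and binomial data. Unequal replication counts for a distribution of means are studied in [21]. The closest results come from nested simulation, which corresponds to information growing linearly in time. For a twice differentiable density, Steckley et al. [19] obtain mean squared error $B^{-4/7}$ with equal lengths. For $F(x)$, Gordy and Juneja [11] obtain $B^{-2/3}$, and Broadie et al. [2] nearly $B^{-4/5}$ by sampling longer near $x$. Giles and Haji-Ali [8] combine that idea with multilevel sampling and reach $B^{-1}\log^2B$. Wang et al. [20] compare offline and online sampling in infinite-armed bandits. The online cost $\epsilon^{-5/2}$ that they give for the median exceeds the costs obtained in [8] and below, and we do not use their results.

We answer the question when the information grows like $t^{1/p}$, for every $p>1/2$. The lower bounds cover all sequential strategies and any number of individuals. As far as we know, the rates under long memory and the sequential rate for the density are new. So are the necessity of the logarithm in [8], the exact constant, and the rule that attains it.

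Section 2 introduces the model and the designs. Section 3 presents the stopping rule and the main results, and Section 4 gives numerical values. Section 5 concludes. Proofs are in Section 6, and the Appendix recalls two classical inequalities.

## 2. Model, notations and assumptions

As in [3], individual $j$ follows
$$dX^j_t=\big(a(X^j_t)+\phi_jb(t)\big)dt+\sigma(t)\,dW^{H,j}_t,\qquad X^j_0=x_0 .$$
The $W^{H,j}$ are independent fBms with index $H\in(0,1)$. The effects $\phi_j$ are i.i.d., independent of the noises, with density $f$ and distribution function $F$. Only $f$ is unknown.

**Notations.** Put
$$k_H(t,v)=\frac{v^{1/2-H}(t-v)^{1/2-H}}{2H\,\Gamma(\frac32-H)\Gamma(H+\frac12)},\qquad w^H_t=\frac{t^{2-2H}}{\lambda_H},\qquad \lambda_H=\frac{2H\,\Gamma(3-2H)\Gamma(H+\frac12)}{\Gamma(\frac32-H)},$$
$$J_2(t)=\frac{d}{dw^H_t}\int_0^tk_H(t,v)\frac{b(v)}{\sigma(v)}\,dv,\qquad I_t=\int_0^tJ_2^2\,dw^H .$$
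The maximum likelihood estimator of $\phi_j$ is
$$\hat\phi_{j,t}=\frac1{I_t}\int_0^tJ_2\,dR^j,\qquad R^j_t=\int_0^t\frac{k_H(t,v)}{\sigma(v)}\big(dX^j_v-a(X^j_v)\,dv\big).$$
We call $s=I_t$ the *information time* and set $Y^j_s=I_t\hat\phi_{j,t}$. The fundamental martingale and the fractional Girsanov formula [15, 12] give two facts. First,
$$Y^j_s=\phi_js+W^j_s,$$
where $W^j$ is a Brownian motion in the time-changed filtration of $W^{H,j}$. Second, given $\phi_j=u$, the path up to information time $s$ has likelihood ratio $\exp(uY^j_s-u^2s/2)$ with respect to $u=0$.

We write $\rho$ for the standard normal density. With $r=\lceil\beta\rceil-1$, the Hölder norm on $[0,1]$ is
$$\|f\|_\beta=\sum_{i\le r}\|f^{(i)}\|_\infty+\sup_{u\ne v}\frac{|f^{(r)}(u)-f^{(r)}(v)|}{|u-v|^{\beta-r}} .$$
Densities are extended by zero. Constants $c,C>0$ do not depend on $B$, on $f$ or on the design. Limits are taken as $B\to\infty$.

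**Designs.** Let $U$ be an independent source of randomization. For $\mathbf t=(t_1,\dots,t_n)$, let $\mathcal F_{\mathbf t}$ be generated by $U$ and the paths $X^j$ on $[0,t_j]$. A *sequential design with budget $B$* consists of an integer $n$ and nonnegative durations $\mathbf T=(T_1,\dots,T_n)$ such that
$$\sum_jT_j\le B,\qquad \{\mathbf T\le\mathbf t\}\in\mathcal F_{\mathbf t}\quad\text{for all }\mathbf t,$$
the order being coordinatewise. Thus $\mathbf T$ is a stopping point [14]. Estimators are measurable with respect to
$$\mathcal F_{\mathbf T}=\{E:E\cap\{\mathbf T\le\mathbf t\}\in\mathcal F_{\mathbf t}\text{ for all }\mathbf t\}.$$
The design is *preplanned* if $\mathbf T$ depends only on $U$.

For a real functional $\vartheta$ of $f$, let $\mathcal R^{\rm seq}_B[\vartheta]$ and $\mathcal R^{\rm pre}_B[\vartheta]$ be the infimum of $\sup_{f\in\Sigma}\mathbb E_f(\hat\vartheta-\vartheta)^2$ over estimators and over designs of the given kind. The notation $\mathcal R_B[f]$ refers to the loss $\int_0^1(\hat f-f)^2$.

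**Assumptions.**

- **(A1)** $a$ is Lipschitz, $b$ is continuous, and $\sigma$ is positive and continuously differentiable.
- **(A2)** $J_2$ exists and $I_t=\kappa t^{1/p}$ for some $\kappa>0$ and $p>1/2$.
- **(A3)** $f$ belongs to the class $\Sigma$ of densities on $[0,1]$ with $f\ge\varepsilon$ and $\|f\|_\beta\le L$. Here $\beta>0$ and $0<\varepsilon<1<L$.

**Comments on the assumptions.**

- In the fractional Vasicek model, $b=\sigma=1$ and $J_2=1$. Hence (A2) holds with $p=1/(2-2H)$ and $\kappa=1/\lambda_H$.
- For any $H\ge1/2$, the profile $b(t)/\sigma(t)=t^{H-1/2}$ makes $J_2$ proportional to $t^{H-1/2}$. This gives the critical value $p=1$.
- The design of [3] is preplanned, with $B=nT$. A sequential design may suspend a path and resume it later in the light of the others.

## 3. Sequential estimation of the law of the random effects

Assumptions (A1)–(A3) hold throughout.

### 3.1 The stopping rule and the estimators

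Fix $x\in[0,1]$ and drop the index $j$. Put
$$S_s=Y_s-xs,\qquad Z_s=S_s/\sqrt s=\sqrt{I_t}\,(\hat\phi_t-x).$$
For $0<\gamma\le1$, consider the even solution of
$$\nu''-z\nu'+2\gamma\nu=0,\qquad\nu(0)=1,\tag{3.1}$$
namely ${}_1F_1(-\gamma;\frac12;z^2/2)=1-\gamma z^2-\cdots$. Its nonconstant Taylor coefficients are nonpositive, so it has a unique positive zero $z_\gamma$. From now on, $\nu$ denotes this solution on $[-z_\gamma,z_\gamma]$, extended by zero. Set
$$c_\gamma=\int\nu,\qquad \Xi(z)=\frac1{c_\gamma}\int_{-\infty}^z\nu,\qquad K=\frac{\nu*\rho}{c_\gamma}.$$
The function $K$ is an even probability density with Gaussian tails.

**The rule.** Observe the path until $s=1$ and keep it with probability $\nu(Z_1)$. If it is not kept, put $\tau=1$. Otherwise put
$$\tau=\inf\{s\ge1:|Z_s|\ge z_\gamma\}.$$
For $s\ge1$, define
$$A_s=\frac{s^{\gamma+1/2}}{c_\gamma}\mathbf 1_{\{\tau>s\}},\qquad G_s=1-\Xi(Z_1)-\frac1{2c_\gamma}\int_1^{\tau\wedge s}v^{\gamma-1/2}\,dS_v .$$
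These statistics have exactly the means of kernel estimators built from the unobserved effects.

**Proposition 1.** *For $s\ge1$,*
$$\mathbb P(\tau>s\mid\phi)=c_\gamma s^{-\gamma}K\big(\sqrt s(\phi-x)\big),$$
$$\mathbb E_fA_s=\int K(v)f(x+v/\sqrt s)\,dv,\qquad \mathbb E_fG_s=\int K(v)F(x+v/\sqrt s)\,dv .$$

Let $\ell=(\kappa^pB)^{1/(\beta+p)}$ and $q=r+2$. We reduce the bias by Richardson extrapolation:
$$A^\star=\sum_{i=1}^q(-1)^{i+1}\binom qiA_{\ell/i^2},\qquad G^\star=\sum_{i=1}^q(-1)^{i+1}\binom qiG_{\ell/i^2}.\tag{3.2}$$
Observe individuals one after another, each until information time $\tau\wedge\ell$, and halt when the budget is spent. The estimators $\hat f_B(x)$ and $\hat F_B(x)$ are the averages of $A^\star$ and $G^\star$ over the completed paths, projected on $[0,L]$ and $[0,1]$ respectively. If $x\in\{0,1\}$, we use $2A^\star$ in place of $A^\star$.

### 3.2 Minimax rates

**Theorem 1.** *For every $x\in[0,1]$,*
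$$\mathcal R^{\rm seq}_B[f(x)]\asymp B^{-\frac{\beta}{\beta+p}},$$
*and $\hat f_B(x)$ attains this rate whenever $\gamma<p-\frac12$. In contrast,*
$$\mathcal R^{\rm pre}_B[f(x)]\asymp\mathcal R^{\rm pre}_B[f]\asymp\mathcal R^{\rm seq}_B[f]\asymp B^{-\frac{\beta}{\beta+p+1/2}} .$$

In particular, every estimator based on a common horizon loses a power of $B$ at each point, endpoints included. This applies to the Bernstein estimator of [3].

**Theorem 2.** *For every $x\in(0,1)$,*
$$\mathcal R^{\rm seq}_B[F(x)]\asymp\begin{cases}B^{-1},&p<1,\\ B^{-1}\log^2B,&p=1,\\ B^{-\frac{\beta+1}{\beta+p}},&p>1,\end{cases}\qquad\qquad \mathcal R^{\rm pre}_B[F(x)]\asymp B^{-\frac{\beta+1}{\beta+p+1/2}} .$$
*The estimator $\hat F_B(x)$ attains the sequential rate with $\gamma=\min(p/2,1)$.*

The designs attaining these rates use $O(B)$ individuals, whereas the lower bounds allow any number. This freedom matters under long memory, because many short paths can carry unlimited information about some functionals.

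**Proposition 2.** *Let $\psi$ be bounded and measurable on $[0,1]$. If $\psi$ agrees almost everywhere with a polynomial of degree less than $p$, then $\mathcal R^{\rm pre}_B[\int\psi f]=0$ for every $B>0$. Otherwise, $\mathcal R^{\rm seq}_B[\int\psi f]\ge c/(1+B)$.*

In the Vasicek model, a fixed total time therefore gives the $k$-th moment of the effects to arbitrary precision if and only if $H>1-1/(2k)$.

### 3.3 The exact risk in the critical case

Let $z_*=z_{1/2}$. It is the positive root of
$$z\int_0^ze^{v^2/2}\,dv=e^{z^2/2}.$$
Put
$$C_*=\frac{z_*}{2(\beta+1)\sqrt\kappa}.$$
Call $f_0\in\Sigma$ *interior* if $\min_{[0,1]}f_0>\varepsilon$ and $\|f_0\|_\beta<L$.

**Theorem 3.** *Let $p=1$ and $x\in(0,1)$.*

1. *With $\gamma=1/2$, uniformly over $f\in\Sigma$ and over $x$ in compact subsets of $(0,1)$,*
$$\frac B{\log^2B}\,\mathbb E_f\big(\hat F_B(x)-F(x)\big)^2\le C_*^2f(x)^2+o(1).$$
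*Moreover, for each $f$ and $x$,*
$$\frac{\sqrt B}{\log B}\big(\hat F_B(x)-F(x)\big)\overset{\mathcal L}{\longrightarrow}\mathcal N\big(0,C_*^2f(x)^2\big).$$

2. *Let $f_0$ be interior, and let $\mathcal V$ be any sup-norm neighbourhood of $f_0$ in $\Sigma$. Then*
$$\liminf_{B\to\infty}\frac B{\log^2B}\,\inf\,\sup_{f\in\mathcal V}\mathbb E_f\big(\hat F-F(x)\big)^2\ge C_*^2f_0(x)^2,$$
*where the infimum is over all sequential designs and all estimators.*

**Corollary 1.** *Let $p=1$ and $0<\alpha<1$. The quantile $\xi=F^{-1}(\alpha)$ satisfies*
$$\mathcal R^{\rm seq}_B[\xi]\sim C_*^2\,\frac{\log^2B}{B}.$$
*The same equivalence holds when $\Sigma$ is replaced by any neighbourhood $\mathcal V$ as in Theorem 3.*

**Remark 1.** Take $H=1/2$, $a=0$ and $b=\sigma=1$. The unit increments of $X^j$ are then conditionally i.i.d. $\mathcal N(\phi_j,1)$, so every nested simulation algorithm with these inner samples is a sequential design. By Theorem 3, the cost $\epsilon^{-2}\log^2\epsilon$ obtained in [8] for accuracy $\epsilon$ cannot be improved in order on any of the classes $\Sigma$.

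**Remark 2.** The two bounds meet because $z_*$ has two descriptions. It is the threshold at which $\mathbb P(\tau>s\mid\phi=x)$ decays like $s^{-1/2}$. By Wald's identity, the mean of $S_\tau$ then behaves like a multiple of the sign of $\phi-x$. It is also the z-score at which a stopped path gives the most information per unit time about the perturbation $1/(u-x)$ of $f$. Exit times from square-root boundaries go back to Breiman [1] and Shepp [18]. The number $z_*$ also appears in Davis [5], as the best constant in $\mathbb E|W_\tau|\le z_*\mathbb E\sqrt\tau$.

## 4. Numerical illustration

The values below are computed from the formulas, and no simulation is involved. The table gives the exponent $e$ in the mean squared error $B^{-e}$, for the fractional Vasicek model with $\beta=2$.

| $H$ | $p$ | $f(x)$, preplanned | $f(x)$, sequential | $F(x)$, preplanned | $F(x)$, sequential |
|---|---|---|---|---|---|
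| 1/4 | 2/3 | 12/19 | 3/4 | 18/19 | 1 |
| 1/2 | 1 | 4/7 | 2/3 | 6/7 | 1, with $\log^2B$ |
| 3/4 | 2 | 4/9 | 1/2 | 2/3 | 3/4 |
| 9/10 | 5 | 4/15 | 2/7 | 2/5 | 3/7 |

For $\gamma=1/2$, we have $z_*\approx1.3069$ and $c_{1/2}=e^{z_*^2/2}/z_*\approx1.7974$. For $H\ge3/4$, the choice $\gamma=1$ serves both targets. In that case $\nu(z)=(1-z^2)_+$, and a path is dropped once its estimated effect is one standard error away from $x$.

## 5. Conclusion and perspective

Under a time budget, a common horizon is rate optimal for the whole density but not for its value at a point. A repeated z-test with a constant threshold attains the pointwise rates, and in the critical case it attains the exact constant for $F(x)$. We have not determined exact constants for $p\ne1$ or for the density. The upper bounds use a known $\beta$ and continuous monitoring. Adaptation to $\beta$ and discrete monitoring are natural next questions.

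## 6. Proofs

Replacing $B$ by $\kappa^pB$, we assume $\kappa=1$. Reaching information time $s$ then costs $s^p$.

### 6.1 Proof of Proposition 1

Condition on $\phi-x=y$, and suppose first that $y=0$. Then $O_v=Z_{e^v}$ is a stationary reversible Ornstein–Uhlenbeck process with generator $\frac12(\partial_z^2-z\partial_z)$. By (3.1), the process $e^{\gamma v}\nu(O_v)$, stopped on leaving $(-z_\gamma,z_\gamma)$, is a martingale.

Let $v=\log s$, and let $E$ be the event that $|O|<z_\gamma$ on $[0,v]$. For measurable $\psi\ge0$, time reversal gives
$$\mathbb E[\psi(Z_s);\tau>s]=\mathbb E[\nu(O_0)\psi(O_v);E]=\mathbb E[\psi(O_0)\nu(O_v);E]=s^{-\gamma}\int\psi\nu\rho .$$
Take for $\psi$ the likelihood ratio $\psi(z)=\rho(z-y\sqrt s)/\rho(z)$. This proves the first formula for every $y$. Integrating it against $f$ gives $\mathbb E_fA_s$.

Let $\mathbb K$ be the distribution function of $K$. Then $\mathbb E[\Xi(Z_s)\mid\phi]=\mathbb K(y\sqrt s)$. Since $dS_v=y\,dv+dW_v$,
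$$\mathbb E[G_s\mid\phi]=1-\mathbb K(y)-\frac y2\int_1^sv^{-1/2}K(y\sqrt v)\,dv=1-\mathbb K(y\sqrt s).$$
Integrating against $f$ gives $\mathbb E_fG_s$. ∎

### 6.2 Proof of the upper bounds in Theorems 1 and 2

We use a uniform version of the principle that simulation error is governed by cost times variance [10].

**Lemma 1.** *Fix $\eta>0$. Let $(T_j,V_j)$ be i.i.d., with $1\le T_j\le B^{1-\eta}$ and $\operatorname{Var}V_1<\infty$. Let $N=\max\{n:\sum_{j\le n}T_j\le B\}$, and let $\bar V$ be the average of $V_1,\dots,V_N$. For large $B$, there is an event $\Omega_B$ with $\mathbb P(\Omega_B^c)\le2\exp(-B^{\eta/2})$ such that*
$$\mathbb E\big[(\bar V-\mathbb EV_1)^2;\Omega_B\big]\le(1+o(1))\frac{\mathbb ET_1\,\operatorname{Var}V_1}{B}.$$
*The term $o(1)$ depends only on $B$ and $\eta$.*

*Proof.* Put $n_0=B/\mathbb ET_1\ge B^\eta$, and let $n_\pm$ be the integer parts of $(1\pm1/\log B)n_0$. Let $\Omega_B=\{n_-\le N\le n_+\}$. The multiplicative Chernoff bounds for $T_j/B^{1-\eta}\in[0,1]$ give $\mathbb P(\Omega_B^c)\le2\exp(-cB^\eta/\log^2B)$. Write
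$$N(\bar V-\mathbb EV_1)=\sum_{j\le n_-}(V_j-\mathbb EV_1)+\Delta .\tag{6.1}$$
Doob's inequality gives $\mathbb E[\Delta^2;\Omega_B]\le4(n_+-n_-)\operatorname{Var}V_1=o(n_0)\operatorname{Var}V_1$. Since $N\sim n_0$ on $\Omega_B$, the result follows. ∎

Our estimators are bounded, so $\Omega_B^c$ contributes less than any power of $1/B$ to their risks. The cost $T=(\tau\wedge\ell)^p$ of a path lies between $1$ and $B^{p/(\beta+p)}$, so the lemma applies.

**Bias.** Let $P$ be the Taylor polynomial of degree $r$ of $y\mapsto f(x+y)$ at zero. If $0<x<1$, then $|f(x+y)-P(y)|\le C|y|^\beta$ for all real $y$. At an endpoint, the same holds with $P$ restricted to the appropriate half-line.

By Proposition 1, $\mathbb E_fA_s$ is therefore a polynomial of degree at most $r$ in $s^{-1/2}$, up to $O(s^{-\beta/2})$. Its constant term is $f(x)$, or $f(x)/2$ at an endpoint. For $0<x<1$, the same reasoning applies to $\mathbb E_fG_s$, with degree $r+1$ and constant term $F(x)$. The weights in (3.2) sum to one and annihilate $i,\dots,i^{r+1}$. Hence the squared biases are
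$$O(\ell^{-\beta})\ \text{ for }f(x),\qquad O(\ell^{-\beta-1})\ \text{ for }F(x).\tag{6.2}$$
These bounds are uniform for $x$ in compact subsets of $(0,1)$.

**Sequential designs.** Proposition 1 gives $\mathbb P_f(\tau>s)\le Cs^{-\gamma-1/2}$. Thus, for $m>0$,
$$\mathbb E_f(\tau\wedge\ell)^m\le\begin{cases}C,&m<\gamma+\frac12,\\ C\ell^{m-\gamma-1/2},&m>\gamma+\frac12.\end{cases}\tag{6.3}$$
For the density, $\mathbb E(A^\star)^2\le C\ell^{\gamma+1/2}$ and $\mathbb ET\le C\ell^{p-\gamma-1/2}$. The risk is $O(\ell^{-\beta}+\ell^p/B)$, as required.

For $F(x)$, a retained path satisfies $|S_v|\le z_\gamma\sqrt v$ on $[1,\tau]$. Integration by parts gives $|G^\star|\le C(\tau\wedge\ell)^\gamma$. We apply (6.3) with $m=2\gamma$ and $m=p$.

- If $p<1$, then $p-\frac12<\gamma<\frac12$. Both $\mathbb ET$ and $\mathbb E(G^\star)^2$ are bounded, and the risk is $O(1/B)$.
- If $p>1$, then $\frac12<\gamma<p-\frac12$. Their product is $O(\ell^{p-1})$, and the risk is $O(\ell^{-\beta-1}+\ell^{p-1}/B)$.

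The case $p=1$ is contained in Theorem 3.

**Preplanned designs.** Now take $\ell=B^{1/(\beta+p+1/2)}$. For the density, observe $\lfloor B/\ell^p\rfloor$ paths until information time $\ell$. Let $\rho_2=\rho*\rho$ and $J=[-x\sqrt\ell,(1-x)\sqrt\ell]$. Choose a polynomial $Q$ of degree at most $r$ with
$$\int_Jv^iQ(v)\rho_2(v)\,dv=\mathbf 1_{\{i=0\}},\qquad0\le i\le r .$$
Since $J$ contains $[0,\frac12]$ or $[-\frac12,0]$, the Gram matrix is uniformly invertible and $Q$ has bounded coefficients. Hence $Q\rho_2=\psi*\rho$, where $\psi$ is a combination of $\rho,\dots,\rho^{(r)}$ with bounded coefficients.

The statistic $\sqrt\ell\,\psi(Z_\ell)$ has mean $f(x)+O(\ell^{-\beta/2})$. Its second moment is $O(\sqrt\ell)$, because the density of $Z_\ell$ is at most $L/\sqrt\ell$. Its average thus has risk $O(\ell^{-\beta}+\ell^{p+1/2}/B)$, uniformly in $x\in[0,1]$. This gives both the pointwise and the integrated bound.

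For $F(x)$ we use randomized multilevel sampling [17]. Fix $\mu\in(\frac12,p)$ and draw $\tau$ in advance, with $\mathbb P(\tau\ge s)=s^{-\mu}$ for $s\ge1$. With $s_i=\min(2^i,s)$, replace $G_s$ by
$$G'_s=1-\Xi(Z_1)-\sum_{i\ge1}s_i^\mu\,\mathbf 1_{\{\tau\ge s_i\}}\big(\Xi(Z_{s_i})-\Xi(Z_{s_{i-1}})\big).$$
This statistic has the same mean as $G_s$. Moreover,
$$\mathbb E\big(\Xi(Z_s)-\mathbf 1_{\{\phi>x\}}\big)^2\le\int\mathbb K(-\sqrt s\,|u-x|)f(u)\,du\le Cs^{-1/2}.$$
Minkowski's inequality gives $\mathbb E(G'_s)^2\le Cs^{\mu-1/2}$, while $\mathbb E(\tau\wedge\ell)^p\le C\ell^{p-\mu}$. By Lemma 1 and (6.2), the risk is $O(\ell^{-\beta-1}+\ell^{p-1/2}/B)$. ∎

### 6.3 The Fisher information of a design

Fix any design and put $\zeta_j=I_{T_j}$, so that $\sum_j\zeta_j^p\le B$. All filtrations are now indexed by information time. For bounded $g$, write
$$\Lambda^j_g(s)=\int_0^1g(u)\,e^{uY^j_s-u^2s/2}\,du .$$
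When $\int g=0$, let $\mathcal I(f;g)$ be the Fisher information at $\theta=0$ of the observed data in the model $f+\theta g$.

**Lemma 2.** *With $M^j=\Lambda^j_g/\Lambda^j_f$, we have $\mathcal I(f;g)=\sum_j\mathbb E_f\,M^j(\zeta_j)^2$.*

*Proof.* By independence, a product of continuous martingales of distinct paths is a martingale $\Pi_{\mathbf s}$ for $(\mathcal F_{\mathbf s})$. If $\bar{\mathbf s}$ is a deterministic bound for $\boldsymbol\zeta$, then
$$\mathbb E[\Pi_{\bar{\mathbf s}}\mid\mathcal F_{\boldsymbol\zeta}]=\Pi_{\boldsymbol\zeta}.$$
For finitely valued $\boldsymbol\zeta$, this follows by summing over its values. In general, round $\boldsymbol\zeta$ upward to a dyadic grid and use continuity and uniform integrability.

Apply this identity to $\prod_j\Lambda^j_f$, under the law in which all effects vanish. The likelihood of the data is $\prod_j\Lambda_f^j(\zeta_j)$, so the score is $\sum_jM^j(\zeta_j)$. Under $f$, the process $M^j$ is the posterior mean of $(g/f)(\phi_j)$. It is a bounded martingale starting at zero. Applying the identity to $M^iM^j$ shows that the cross terms vanish. ∎

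Each $\zeta_j$ is a stopping time for the filtration of path $j$ enlarged at time zero by $U$ and all other paths. This enlargement is independent of $(\phi_j,W^j)$. Hence the posterior density of $\phi_j$ at time $\zeta_j$ is proportional to
$$f(u)\exp\big(uY^j_{\zeta_j}-u^2\zeta_j/2\big).$$
Also, $W^j$ remains a Brownian motion when $\phi_j$ is added to this filtration.

**Lemma 3.** *Let $k=\lceil p\rceil$ and $0<h\le1$. Let $\Psi_1,\dots,\Psi_m\in C^k[0,1]$ have disjoint supports, and suppose that their derivatives of orders $0,\dots,k-1$ vanish at $0$ and $1$. Put $g_l=\Psi_l^{(k)}$, and assume $|\Psi_l|\le h^k$ and $|g_l|\le1$. For every $f\in\Sigma$ and every design,*
$$\sum_l\mathcal I(f;g_l)\le Ch^{2p}B .$$
*If the design is preplanned and $\Psi_l$ is supported in an interval of length $h$, then $\mathcal I(f;g_l)\le Ch^{2p+1}B$.*

*Proof.* Fix a path. Let $\langle\cdot\rangle$ denote the posterior mean at time $s$, and let $M_l=\langle g_l/f\rangle$. We have
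$$\partial_u^k\,e^{uY_s-u^2s/2}=\mathrm{He}_k(Y_s-us,s)\,e^{uY_s-u^2s/2},$$
where the Hermite polynomial satisfies $|\mathrm{He}_k(w,s)|\le C(|w|+\sqrt s)^k$. Integrating by parts $k$ times, and using $Y_s-\phi s=W_s$, we obtain
$$M_l=(-1)^k\big\langle(\Psi_l/f)(\phi)\,\mathrm{He}_k(W_s,s)\big\rangle .$$
The two expressions for $M_l$ and the disjointness of the supports give
$$\sum_l|M_l|\le\varepsilon^{-1}\min\big(1,\;h^k\langle|\mathrm{He}_k(W_s,s)|\rangle\big).$$
Since $1\le2p/k\le2$, Jensen's inequality yields
$$\sum_lM_l^2\le\varepsilon^{-2}h^{2p}\big\langle|\mathrm{He}_k(W_s,s)|^{2p/k}\big\rangle\le Ch^{2p}\big\langle|W_s|^{2p}+s^p\big\rangle .$$
Evaluate at $\zeta_j$ and take expectations. By the Burkholder–Davis–Gundy inequality, the result is at most $Ch^{2p}\mathbb E\zeta_j^p$. Summing over $j$ proves the first claim.

For a preplanned design, condition on $U$, so that $\zeta_j=s$ is deterministic. The two expressions for $M_l$, Jensen's inequality and the independence of $\phi$ and $W_s$ give
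$$\mathbb EM_l^2\le Ch\min\big(1,(h^2s)^k\big)\le Ch^{2p+1}s^p .$$
Summing over $j$ proves the second claim. ∎

### 6.4 Proof of the lower bounds in Theorems 1 and 2

Take $\Psi\in C_c^\infty(-\frac12,\frac12)$ with $|\Psi|\le1$ and $|\Psi^{(k)}|\le1$. If $0<x<1$, require $\Psi^{(k)}(0)\Psi^{(k-1)}(0)\ne0$. If $x\in\{0,1\}$, require instead that $\Psi(v)$ be a nonzero multiple of $v^k$ near zero. For small $h$, Lemma 3 applies to the restriction to $[0,1]$ of
$$\Psi_1(u)=h^k\Psi\big((u-x)/h\big).$$
The densities $f_\theta=1+\theta g_1$ belong to $\Sigma$ for $|\theta|\le ch^\beta$. The derivative of $f_\theta(x)$ in $\theta$ is $\Psi^{(k)}(0)$, and that of $F_\theta(x)$ is $h\Psi^{(k-1)}(0)$. The van Trees inequality gives
$$\mathcal R^{\rm seq}_B[f(x)]\ge\frac c{h^{2p}B+h^{-2\beta}},\qquad \mathcal R^{\rm seq}_B[F(x)]\ge\frac{ch^2}{h^{2p}B+h^{-2\beta}},$$
the second bound being for $0<x<1$.

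Choose $h=B^{-1/(2\beta+2p)}$. For $F(x)$ with $p<1$, choose instead a fixed small $h$. For $F(x)$ with $p=1$, use Theorem 3 with $f_0=1$. For preplanned designs, replace $2p$ by $2p+1$ in the display and take $h=B^{-1/(2\beta+2p+1)}$.

For the integrated risk, use $m\asymp1/h$ disjoint translates of $h^k\Psi(\cdot/h)$ inside $(0,1)$. Put $f_\theta=1+\sum_l\theta_lg_l$, with independent van Trees priors on $[-ch^\beta,ch^\beta]$. Projecting $\hat f-1$ on the orthogonal functions $g_l$ defines estimators $\hat\theta_l$ with
$$\int_0^1(\hat f-f_\theta)^2\ge ch\sum_l(\hat\theta_l-\theta_l)^2 .$$
Apply the van Trees inequality to each coordinate, with the others fixed. By the convexity of $t\mapsto1/t$ and Lemma 3, the Bayes risk of any sequential design is at least
$$\frac{chm}{h^{2p}B/m+h^{-2\beta}} .$$
The choice $h=B^{-1/(2\beta+2p+1)}$ completes the proof. ∎

### 6.5 Proof of Proposition 2

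Let $i<p$ be a positive integer. Observe $n$ paths until $s=(B/n)^{1/p}\le1$. The statistic $s^{-i}\mathrm{He}_i(Y_s,s)$ has conditional mean $\phi^i$ and second moment at most $Cs^{-i}$. For fixed $B$, its average has risk $O(n^{i/p-1})$, which tends to zero as $n\to\infty$. Linearity gives the first assertion.

Otherwise, the $k$-th distributional derivative of $\psi$ on $(0,1)$ is nonzero, where $k=\lceil p\rceil$. There is thus $\Psi\in C_c^\infty(0,1)$ with $\int\psi\Psi^{(k)}\ne0$. After scaling $\Psi$, apply Lemma 3 with $h=1$ and the van Trees inequality to $1+\theta\Psi^{(k)}$. ∎

### 6.6 Proof of Theorem 3

**First assertion.** Here $\gamma=1/2$, $T=\tau\wedge\ell$ and $\log\ell=(\log B)/(\beta+1)$. All estimates below have the stated uniformity. Proposition 1 gives
$$\mathbb P_f(\tau>s)=\frac{c_{1/2}}s\Big(f(x)+O\big(s^{-\min(\beta,1)/2}\big)\Big).$$
Therefore
$$\mathbb ET=c_{1/2}f(x)\log\ell+O(1),\qquad\ell\,\mathbb P_f(\tau>\ell/q^2)=O(1).$$
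The integral defining $G_s$ is now $S_{\tau\wedge s}-S_1$. Hence $|G_{\ell/i^2}-G_\ell|\le C\sqrt\ell\,\mathbf 1_{\{\tau>\ell/q^2\}}$ for $i\le q$, and
$$G^\star=-\frac{S_T\mathbf 1_{\{\tau>1\}}}{2c_{1/2}}+\Delta',\qquad\mathbb E(\Delta')^2=O(1).$$
On $\{1<\tau\le\ell\}$ we have $S_T^2=z_*^2T$, and on $\{\tau>\ell\}$ we have $S_T^2\le z_*^2\ell$. Thus $\mathbb E[S_T^2;\tau>1]=z_*^2\,\mathbb ET+O(1)$. Since $\mathbb EG^\star=O(1)$,
$$\mathbb ET\cdot\operatorname{Var}G^\star\sim\frac{z_*^2(\mathbb ET)^2}{4c_{1/2}^2}\sim C_*^2f(x)^2\log^2B .$$
By (6.2), the squared bias is $O(1/B)$. Lemma 1 now gives the risk bound.

The summands in (6.1) are bounded by $C\sqrt\ell=o(\sqrt B)$, and the variance of their sum is of order $B$. Lindeberg's theorem gives the normal limit. The projection on $[0,1]$ has no asymptotic effect, since $0<F(x)<1$.

**Second assertion.**

*Step 1: the constant.* Define
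$$D(z)=\int_0^\infty\frac{\rho(z-v)-\rho(z+v)}v\,dv=\rho(z)\int_0^\infty\frac{2\sinh(zv)}v\,e^{-v^2/2}\,dv .$$
The last integral has derivative $\sqrt{2\pi}\,e^{z^2/2}$ in $z$, so
$$D(z)=e^{-z^2/2}\int_0^ze^{v^2/2}\,dv,\qquad D'=1-zD .$$
The function $e^{z^2/2}D'(z)=e^{z^2/2}-z\int_0^ze^{v^2/2}dv$ is the even solution of (3.1) with $\gamma=1/2$. Consequently, $D$ increases on $[0,z_*]$ and decreases afterwards. It is odd and positive on $(0,\infty)$, so
$$\sup_z|D(z)|=D(z_*)=1/z_* .\tag{6.4}$$

*Step 2: the perturbation.* Fix $\eta\in(0,1)$. Choose $\delta>0$ such that $[x-2\delta,x+2\delta]\subset[0,1]$ and $f_0\ge(1-\eta/2)f_0(x)$ on this interval. Choose $s_0\ge1$ with $\int_{|v|\le\delta\sqrt{s_0}}\rho\ge1-\eta$, and fix $0<d\le\delta/16$. Set
$$h=B^{-1/(2\beta+2)}\log B,\qquad\theta_0=B^{-1/2}\log B .$$
Let $\chi_0:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
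$$\chi(y)=\chi_0(|y|/h)\big(1-\chi_0(|y|/d)\big),\qquad g(x+y)=\chi(y)/y,\qquad f_\theta=f_0+\theta g .$$
Then $\int g=0$ and $\|g\|_\beta\le Ch^{-\beta-1}$, so $\theta_0\|g\|_\beta\to0$. For large $B$ and $|\theta|\le\theta_0$, we therefore have $f_\theta\in\mathcal V$, and $f_\theta\ge(1-\eta)f_0(x)$ on $[x-2\delta,x+2\delta]$. Furthermore,
$$\partial_\theta F_\theta(x)=-\log(1/h)+O(1)\sim-\frac{\log B}{2(\beta+1)} .\tag{6.5}$$

*Step 3: the score of one path.* At information time $s$, write $S=S_s$ and $\mathcal E(y)=e^{yS-y^2s/2}$. The score at $\theta$ is
$$M=\frac{\int g(x+y)\,\mathcal E(y)\,dy}{\int f_\theta(x+y)\,\mathcal E(y)\,dy}.$$

Suppose first that $s\ge s_0$ and $|S|\le\delta s$. With $z=S/\sqrt s$, we may replace $\mathcal E(y)$ by $\sqrt s\,\rho(z-\sqrt s\,y)$ in both integrals. The denominator is then at least $(1-\eta)^2f_0(x)$. The numerator is
$$\sqrt s\int_0^\infty\chi(v/\sqrt s)\,\frac{\rho(z-v)-\rho(z+v)}v\,dv .$$
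The fraction has constant sign in $v$, and $0\le\chi\le1$. By (6.4),
$$|M|\le\frac{\sqrt s}{(1-\eta)^2z_*f_0(x)} .\tag{6.6}$$

For the remaining states, assume $S\ge0$; the other sign is symmetric. Since $\mathcal E(y)-\mathcal E(-y)\le2yS\,\mathcal E(y)$ for $y\ge0$,
$$|M|\le\frac{16\,dS}{\varepsilon\delta}\cdot\frac{\max_{[0,2d]}\mathcal E}{\min_{[\delta/4,\delta/2]}\mathcal E}.$$
Below, $C_\eta$ denotes constants independent of $d$ and $B$.

- If $s<s_0$, the last ratio is at most $e^{s_0}$. Hence $|M|\le C_\eta d\,|S|$.
- If $s\ge s_0$ and $S>\delta s$, then $(\log\mathcal E)'\ge S/2$ on $[0,\delta/2]$. The ratio is at most $e^{-\delta S/16}$, so $|M|\le C_\eta d\le C_\eta d\sqrt s$.

*Step 4: conclusion.* For any design, $S^j_{\zeta_j}=W^j_{\zeta_j}+(\phi_j-x)\zeta_j$ gives
$$\mathbb E\big[(S^j_{\zeta_j})^2;\zeta_j<s_0\big]\le2(1+s_0)\,\mathbb E\zeta_j .$$
Combine this with Step 3, Lemma 2 and $\sum_j\zeta_j\le B$. Uniformly over designs and over $|\theta|\le\theta_0$,
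$$\mathcal I(f_\theta;g)\le B\left(\frac1{(1-\eta)^4z_*^2f_0(x)^2}+C_\eta d^2\right).\tag{6.7}$$
Apply the van Trees inequality, using (6.5), (6.7) and $\theta_0^{-2}=o(B)$. Letting $B\to\infty$, then $d\to0$, then $\eta\to0$ proves the assertion. ∎

### 6.7 Proof of Corollary 1

**Lower bound.** Use the preceding submodel with $x=F_0^{-1}(\alpha)$. Since $\|g\|_1=O(\log B)$ and $f_\theta\ge\varepsilon$, its quantile satisfies
$$|\xi_\theta-x|=O(\theta_0\log B)=o(h).$$
The function $g$ vanishes on $[x-h,x+h]$, so $\partial_\theta\xi_\theta=-\partial_\theta F_\theta(x)/f_0(\xi_\theta)$. The van Trees inequality with (6.5) and (6.7) gives the constant $C_*^2$.

**Upper bound.** Every $f\in\Sigma$ has $\xi\in[\alpha/L,\,1-(1-\alpha)/L]$. Perform $\lceil\log_2B\rceil$ bisection steps on this interval, using fresh individuals throughout. At each step, estimate $F$ at the midpoint by the median of $\lceil\log^2B\rceil$ independent copies of the estimator of Theorem 3, each with budget $B/\log^4B$.

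By the inequalities of Chebyshev and Hoeffding, all these medians have error at most $\Delta_B=CB^{-1/2}\log^3B$, outside an event of probability $O(e^{-c\log^2B})$. The final interval $[u,v]$ then has length at most $1/B$, with $F(u)\le\alpha+\Delta_B$ and $F(v)\ge\alpha-\Delta_B$. Its midpoint $\tilde\xi$ therefore satisfies $|\tilde\xi-\xi|\le C\Delta_B$.

The same median construction, applied to the estimator of Theorem 1 and truncated below at $\varepsilon$, gives $\tilde f$ with $|\tilde f-f(\tilde\xi)|\le B^{-c}$ outside an equally small event. These stages cost $O(B/\log B)$.

Use the remaining budget to compute $\hat F(\tilde\xi)$ as in Theorem 3. Let $\hat\xi$ be the projection on $[0,1]$ of
$$\tilde\xi-\frac{\hat F(\tilde\xi)-\alpha}{\tilde f}.$$
When the preliminary bounds hold, the Hölder continuity of $f$ shows that the error before projection is
$$-\frac{\hat F(\tilde\xi)-F(\tilde\xi)}{\tilde f}+O\Big(\Delta_B\big(B^{-c}+\Delta_B^{\min(\beta,1)}\big)\Big).$$
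The remainder is $o(B^{-1/2})$. Conditionally on the preliminary stages, Theorem 3 bounds the mean square of the first term by $(C_*^2+o(1))B^{-1}\log^2B$. The exceptional events are negligible because the loss is bounded. ∎

## Appendix

**The van Trees inequality [9].** Let $(P_\theta)_{|\theta|\le\theta_0}$ have positive densities that are continuously differentiable in $\theta$, with bounded score and Fisher information $\mathcal I(\theta)$. Let $\Pi$ have density $\theta_0^{-1}\cos^2(\pi\theta/2\theta_0)$ on $[-\theta_0,\theta_0]$. For every continuously differentiable $\vartheta$ and every estimator $\hat\vartheta$,
$$\int\mathbb E_\theta\big(\hat\vartheta-\vartheta(\theta)\big)^2\,d\Pi\ge\frac{\big(\int\vartheta'\,d\Pi\big)^2}{\int\mathcal I\,d\Pi+\pi^2/\theta_0^2}.$$
The likelihoods in Lemma 2 are positive polynomials in $\theta$ with bounded score, so the hypotheses hold.

**The Burkholder–Davis–Gundy inequality [16, Chapter IV].** For each $p>0$ there is $C_p<\infty$ with the following property. If $W$ is a Brownian motion in some filtration and $\zeta$ is a bounded stopping time of that filtration, then $\mathbb E|W_\zeta|^{2p}\le C_p\,\mathbb E\zeta^p$. For $p=1$, one has $\mathbb EW_\zeta^2=\mathbb E\zeta$.
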